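# A short proof of the efficiency of combined semiparametric density estimators

Claude

*Autonomous unpublished manuscript*

**Abstract.** When several multivariate samples are linked by a density ratio model, each density can be estimated by smoothing empirical likelihood weights over the combined data. Voulgaraki, Kedem and Graubard (2012) gave the expansion of the mean integrated squared error of this estimator and concluded that it is more efficient than the single-sample kernel estimator. A short, self-contained proof is given here, for general tilts, any dimension, any number of samples and the full range of bandwidths. The fitted weights are compared directly with their population counterparts, by an inequality in which the unknown point masses cancel. No consistency or limit theorem for the fitted parameters is used, and no identifiability or rank condition is needed.

## 1. Introduction

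This paper concerns the main theoretical result of Voulgaraki, Kedem and Graubard (2012), henceforth VKG: combining samples through a density ratio model lowers the asymptotic mean integrated squared error (MISE) of a kernel density estimator. The result appears in their Section 3.2, and as Theorems 3 and 4 of their supplement. We derive it from the constraints and the maximizing property of the empirical likelihood, without differentiating the likelihood.

Section 2 sets out the model and the assumptions. Section 3 states two lemmas and the theorem, and Section 4 is a summary. Complete proofs are in Appendices A.1–A.3. Appendix A.4 contains an extension on which the theorem does not depend.

### 1.1. Motivation

If the density ratios were known, the combined estimator would be a sum of independent terms, and its MISE would follow from a textbook calculation. The difficulty is to show that estimating the ratios from the same data does no harm.

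The earlier arguments known to us go through the large-sample theory of the fitted parameters. In VKG the MISE expansion is preceded by a joint central limit theorem for the tilt parameters and the Lagrange multipliers, four lemmas and a further theorem. Such a route needs nonsingular limiting matrices. Since the MISE is an expectation, it also needs more than bounds in probability on the remainders.

Much less will do. The MISE is of order at least $n^{-4/(p+4)}$ in dimension $p$, so a logarithmic loss over the parametric order $n^{-1}$ is harmless. A union bound gives that accuracy.

### 1.2. Background and preliminaries

The link between density ratio models and logistic regression is classical [Prentice and Pyke (1979)], and it underlies our use of the conditional probabilities of the sample labels. The general theory of constrained empirical likelihood is due to Qin and Lawless (1994). Efficiency gains when one sample is far larger than the others, a different regime from ours, are studied by Zhang and Chen (2023) and Chen (2026).

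Two ideas in the proof are borrowed. The first is to bound a Hellinger distance using a square-root likelihood ratio and a union bound [Barron and Cover (1991), Wong and Shen (1995)]. The second is the linear calibration of weights used in survey sampling [Deville and Särndal (1992)]. Our contribution is to apply them to the fitted weights, through the cancellation in (7), and to pass from there directly to the MISE.

Throughout, $\|\cdot\|$ is the norm of $L^2(\mathbb R^p)$, and $C$ is a constant that may change from line to line but does not depend on the sample size or the bandwidth.

## 2. Statistical formulation

There are $m=q+1\ge2$ independent random samples in $\mathbb R^p$. The $k$th has size $n_k$ and density $g_k$, and $g=g_m$ is the reference. The model is
$$
g_k(x)=w(x,\theta_k)\,g(x),\qquad k=1,\dots,q,
$$
with $w$ known, positive and continuous, and $\theta_k\in\mathbb R^d$. For $\theta=(\theta_1,\dots,\theta_q)$ put $w_k(x,\theta)=w(x,\theta_k)$ and $w_m\equiv1$. At the true value $\theta_0$ we write simply $w_k(x)$.

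Let $n=\sum_kn_k$. As in VKG, the proportions $\zeta_k=n_k/n>0$ stay fixed as $n\to\infty$. Denote the combined data by $t_1,\dots,t_n$, and let $k_i$ be the nonrandom index of the sample containing $t_i$. Define
$$
D=\sum_{k=1}^m\zeta_kw_k,\qquad \bar g=Dg,\qquad \pi_k=\frac{\zeta_kw_k}{D}.
$$
Then, for any measurable $\psi\ge0$,
$$
\sum_k\pi_k=1,\qquad \pi_k\bar g=\zeta_kg_k,\qquad \sum_iE\,\psi(t_i)=n\int\psi\,\bar g. \tag{1}
$$

The empirical likelihood is
$$
L(\theta,\mathbf p)=\prod_{i=1}^np_i\,w_{k_i}(t_i,\theta).
$$
A pair $(\theta,\mathbf p)$ is *feasible* if $p_i\ge0$ and $\sum_ip_iw_k(t_i,\theta)=1$ for $k=1,\dots,m$. The estimator $(\hat\theta,\hat{\mathbf p})$ maximizes $L$ over feasible pairs with $\theta$ in a neighborhood of $\theta_0$. This neighborhood may depend on $n$, and it lies in a fixed set $\Theta$. The fitted weights and their population counterparts are
$$
\hat a_{ik}=\hat p_i\,w_k(t_i,\hat\theta),\qquad
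a_{ik}=\frac{w_k(t_i)}{nD(t_i)}=\frac{\pi_k(t_i)}{n_k}.
$$

Apart from measurability, we use only two properties of the estimator.

**(E1)** For each $k$, $(\hat a_{1k},\dots,\hat a_{nk})$ is a probability vector.

**(E2)** Whenever $(\theta_0,\mathbf p)$ is feasible, $\hat\theta\in\Theta$ and $L(\hat\theta,\hat{\mathbf p})\ge\frac12L(\theta_0,\mathbf p)$.

The factor $\frac12$ allows a near-maximizer when the supremum is not attained. If no pair is feasible, any probability vectors may serve as weights.

The regularity condition on the tilt is the following.

**(C1)** The set $\Theta$ is bounded, and
$$
|w_k(x,\theta)-w_k(x,\theta^*)|\le M(x)\,|\theta-\theta^*|,\qquad\theta,\theta^*\in\Theta,\quad k=1,\dots,q,
$$
where $\int(DM)^\gamma\,\bar g<\infty$ for some $\gamma\in(0,\frac12]$.

**Remark 1.** For the existence of their local maximizer, VKG refer to the conditions of Fokianos (2004) and Qin and Lawless (1994). Applied to the constraints $w_k-1$, the conditions of Lemma 1 of Qin and Lawless include $g$-integrable bounds on $|\partial w_k/\partial\theta|$ and $|w_k-1|^3$ near $\theta_0$. These two bounds already give (C1) on a ball, with $\gamma=\frac12$, because
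$$
\int(DM)^{1/2}\,\bar g\le\Bigl(\int D^3g\Bigr)^{1/2}\Bigl(\int Mg\Bigr)^{1/2}.
$$
Their rank and positive definiteness conditions are not needed. Our account of VKG follows the published article; we have not consulted its supplement.

## 3. The combined kernel density estimator

Kernel smoothing of the fitted weights was introduced in one dimension by Fokianos (2004) for general tilts, and by Cheng and Chu (2004) and Qin and Zhang (2005) for two samples with an exponential tilt. VKG treated the multivariate, multiple-sample case, and their work is the closest to ours.

Fix $l\in\{1,\dots,m\}$ and write $K_h(x)=h^{-p}K(x/h)$. The combined and single-sample estimators of $g_l$ are
$$
\hat g_l(x)=\sum_{i=1}^n\hat a_{il}K_h(x-t_i),\qquad
\hat f(x)=\frac1{n_l}\sum_{i:\,k_i=l}K_h(x-t_i).
$$
For any estimator $f$ of $g_l$, let $\operatorname{MISE}(f)=E\|f-g_l\|^2$. We impose the kernel conditions of VKG, and ask that the constants in their expansion be finite.

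**(C2)** $K$ is a probability density with mean zero and finite second moments, $g_l$ is twice continuously differentiable, and
$$
R=\int K^2<\infty,\qquad
B=\int\Bigl(\int u'\,\frac{\partial^2g_l(x)}{\partial x\,\partial x'}\,u\,K(u)\,du\Bigr)^2dx<\infty .
$$

From now on $n\to\infty$, $h=h_n\to0$ and $nh^p\to\infty$. Put
$$
\varepsilon_n=\frac1{nh^p}+h^4,\qquad \tau_l=\int\pi_l\,g_l .
$$
Since $0<\pi_l<1$ everywhere, $0<\tau_l<1$.

### 3.1. Asymptotic results for the weights and for $\tilde g_l$

The first lemma involves neither the kernel nor the bandwidth.

**Lemma 1.** *Under (C1), the quantity*
$$
H=\sum_{k=1}^mn_k\sum_{i=1}^n\bigl(\sqrt{\hat a_{ik}}-\sqrt{a_{ik}}\bigr)^2
$$
*satisfies $EH^2=O(\log^2n)$.*

Like VKG, we use the auxiliary function
$$
\tilde g_l(x)=\sum_{i=1}^na_{il}K_h(x-t_i).
$$
The second lemma is the classical bias and variance calculation for independent summands; compare Tsybakov (2009), Chapter 1.

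**Lemma 2.** *Under (C2), $B>0$ and*
$$
\operatorname{MISE}(\tilde g_l)=\frac{\tau_lR}{n_lh^p}+\frac{Bh^4}4+o(\varepsilon_n),\qquad
\operatorname{MISE}(\hat f)=\frac{R}{n_lh^p}+\frac{Bh^4}4+o(\varepsilon_n). \tag{2}
$$

### 3.2. Comparison of $\hat g_l$ with the single-sample estimator

**Theorem 1.** *Assume (C1) and (C2), and let $n\to\infty$, $h\to0$ and $nh^p\to\infty$.*

*(a) The combined estimator satisfies*
$$
\operatorname{MISE}(\hat g_l)=\frac{R}{nh^p}\int\frac{w_l(x)g_l(x)}{\sum_{k=1}^m\zeta_kw_k(x)}\,dx+\frac{Bh^4}4+o\Bigl(\frac1{nh^p}\Bigr)+o(h^4). \tag{3}
$$

*(b) With a common bandwidth,*
$$
\limsup_{n\to\infty}\frac{\operatorname{MISE}(\hat g_l)}{\operatorname{MISE}(\hat f)}\le1,
$$
*and the inequality is strict if $nh^{p+4}$ is bounded.*

*(c) The asymptotically optimal bandwidths for $\hat g_l$ and $\hat f$ are, respectively,*
$$
\Bigl(\frac{p\,\tau_lR}{n_lB}\Bigr)^{1/(p+4)}\quad\text{and}\quad\Bigl(\frac{pR}{n_lB}\Bigr)^{1/(p+4)}. \tag{4}
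$$
*With these bandwidths,*
$$
\frac{\operatorname{MISE}(\hat g_l)}{\operatorname{MISE}(\hat f)}\longrightarrow\tau_l^{4/(p+4)}<1. \tag{5}
$$

In applications the tilt is usually exponential, and $L$ is maximized over all parameter values. This case needs neither localization nor moments.

**Proposition 1.** *Let $w(x,\theta_k)=\exp(\alpha_k+\beta_k'T(x))$, with $T$ known and $\theta_k=(\alpha_k,\beta_k)$. Then Lemma 1 and Theorem 1 hold with $\Theta=\mathbb R^{qd}$ and without (C1).*

## 4. Summary

The estimator $\tilde g_l$ replaces the indicator that an observation belongs to sample $l$ by the probability $\pi_l$. This leaves the bias unchanged and multiplies the leading variance term by $\tau_l<1$. Lemma 1 shows that fitting the weights moves them too little to affect either term, whether or not $\theta_0$ is identifiable.

The pointwise limit law and the consistency of the regression estimator in VKG are separate results, and are neither used nor reproved here.

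## Appendix

### A.1. Proof of Lemma 1

Put $A_i=\sum_kn_k\sqrt{\hat a_{ik}a_{ik}}$. We have $\sum_{i,k}n_k\hat a_{ik}=n$ by (E1), and $\sum_{i,k}n_ka_{ik}=n$ by (1). Hence, for every sample,
$$
H=2\sum_i(1-A_i)\le2n. \tag{6}
$$

*Step 1: the point masses cancel.* Define
$$
s_k(x,\theta)=\zeta_k\sqrt{w_k(x,\theta)\,w_k(x)},\qquad
v_k=\frac{s_k}{\sum_js_j},\qquad
Z=\sup_{\theta\in\Theta}\prod_{i=1}^n\frac{v_{k_i}(t_i,\theta)}{\pi_{k_i}(t_i)}.
$$
Suprema over $\theta$ are measurable, by continuity. Write $\hat L=L(\hat\theta,\hat{\mathbf p})=\prod_i\hat a_{ik_i}$ and $\tilde L=\prod_ia_{ik_i}$.

Suppose that the fit exists, with $\hat\theta\in\Theta$ and $\hat L>0$. Then $n_k\sqrt{\hat a_{ik}a_{ik}}$ equals $s_k(t_i,\hat\theta)$ times the positive factor $(n\hat p_i/D(t_i))^{1/2}$, which does not depend on $k$. Normalizing over $k$ removes this factor:
$$
v_k(t_i,\hat\theta)=\frac{n_k\sqrt{\hat a_{ik}a_{ik}}}{A_i},
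\qquad\text{that is,}\qquad
\frac{v_k(t_i,\hat\theta)}{\pi_k(t_i)}=\frac1{A_i}\sqrt{\frac{\hat a_{ik}}{a_{ik}}}. \tag{7}
$$
Take $k=k_i$ and multiply over $i$. Since $1/A\ge e^{1-A}$ for $A>0$, (6) gives
$$
e^{H/2}\le Z\,(\tilde L/\hat L)^{1/2}. \tag{8}
$$
It remains to bound each factor on the right by a power of $n$.

*Step 2: $EZ\le n^C$.* Since $s_m=\zeta_m$, the partial derivatives of $s_k/\sum_js_j$ with respect to $s_1,\dots,s_q$ are at most $1/\zeta_m$ in absolute value. Using $|\sqrt y-\sqrt z|\le\sqrt{|y-z|}$ and $\sum_j\zeta_j\sqrt{w_j}\le\sqrt D$, we obtain
$$
|v_k(\cdot,\theta)-v_k(\cdot,\theta^*)|
\le\min\bigl\{1,\ \zeta_m^{-1}(DM|\theta-\theta^*|)^{1/2}\bigr\}
\le\zeta_m^{-1}(DM|\theta-\theta^*|)^{\gamma}.
$$
Divide the bounded set $\Theta$ into at most $n^C$ cells of diameter at most $n^{-1/\gamma}$. For a cell $Q$ let $v_k^Q=\sup_{\theta\in Q}v_k(\cdot,\theta)$. Because $\sum_kv_k=1$, the last display and (C1) give $\sum_k\int v_k^Q\,\bar g\le1+C/n$.

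By independence, (1), and the arithmetic–geometric mean inequality with weights $\zeta_k$,
$$
E\prod_i\frac{v^Q_{k_i}(t_i)}{\pi_{k_i}(t_i)}
=\prod_k\Bigl(\frac1{\zeta_k}\int v_k^Q\,\bar g\Bigr)^{n_k}
\le\Bigl(\sum_k\int v_k^Q\,\bar g\Bigr)^n\le e^C .
$$
Summing over the cells gives $EZ\le n^C$.

*Step 3: $\hat L\ge n^{-C}\tilde L$ with probability $1-O(n^{-2})$.* The masses $1/(nD(t_i))$ need not be feasible at $\theta_0$, so we correct them linearly. Regard $\pi=(\pi_k)$ and $\zeta=(\zeta_k)$ as column vectors, and put
$$
\bar\pi=\frac1n\sum_i\pi(t_i),\qquad \bar S=\frac1n\sum_i\pi(t_i)\pi(t_i)' .
$$
By (1), their expectations are $\zeta$ and $S=\int\pi\pi'\,\bar g$. Let $V$ be the range of $S$. If $y\perp V$, then $\int(y'\pi)^2\bar g=0$. Thus every $\pi(t_i)$ lies in $V$ almost surely, and so $\zeta\in V$.

An average of $n$ independent $[0,1]$-valued variables deviates from its mean by more than $\eta$ with probability at most $2e^{-2n\eta^2}$ [Hoeffding (1963)]. Take $\eta=(\log n/n)^{1/2}$. With probability $1-O(n^{-2})$, all entries of $\bar\pi-\zeta$ and $\bar S-S$ are at most $\eta$ in absolute value.

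Work on this event, with $n$ large. Since $S$ is positive definite on $V$, the map $\bar S:V\to V$ has an inverse of norm at most $C$. Choose $z\in V$ with $\bar Sz=\zeta-\bar\pi$, and put $c_i=z'\pi(t_i)$. Then $|c_i|\le C\eta\le\frac12$ and
$$
\frac1n\sum_i(1+c_i)\,\pi(t_i)=\bar\pi+\bar Sz=\zeta .
$$
This says that the masses $p_i=(1+c_i)/(nD(t_i))$ are feasible at $\theta_0$. Adding the coordinates also shows that $\sum_ic_i=0$. By (E2) and the inequality $\log(1+c)\ge c-c^2$ for $|c|\le\frac12$,
$$
2\hat L\ge\tilde L\prod_i(1+c_i)\ge\tilde L\exp\Bigl(-\sum_ic_i^2\Bigr)\ge n^{-C}\tilde L .
$$

*Conclusion.* By Step 2 and Markov's inequality, $Z\le n^{C+2}$ with probability at least $1-n^{-2}$. Together with Step 3 and (8), this gives $H\le C\log n$ outside an event of probability $O(n^{-2})$. On that exceptional event $H\le2n$, by (6). Hence $EH^2=O(\log^2n)$. ∎

### A.2. Proof of Lemma 2

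Both $\tilde g_l$ and $\hat f$ have the form $n_l^{-1}\sum_iY_iK_h(\cdot-t_i)$, with $Y_i=\pi_l(t_i)$ and $Y_i=I(k_i=l)$, respectively. In both cases, by (1),
$$
\sum_iE[Y_i\,\psi(t_i)]=n_l\int\psi\,g_l . \tag{9}
$$
Both therefore have mean $K_h*g_l$.

*Bias.* Let $\mathcal F$ denote the Fourier transform, and let $\Sigma=\int uu'K(u)\,du$, which is positive definite. The function squared in the definition of $B$ has Fourier transform $-\xi'\Sigma\xi\,\mathcal Fg_l(\xi)$, in the sense of distributions. By Plancherel's theorem,
$$
B=c_p\int(\xi'\Sigma\xi)^2|\mathcal Fg_l(\xi)|^2\,d\xi,
$$
where $c_p$ is the Plancherel constant. As $\mathcal Fg_l$ is bounded, continuous and not identically zero, this shows that $g_l\in L^2$ and $B>0$.

By Taylor's theorem, $h^{-2}|\mathcal FK(h\xi)-1|$ is at most $\frac12\xi'\Sigma\xi$ and tends to that value as $h\to0$. Dominated convergence gives
$$
\|K_h*g_l-g_l\|^2=c_p\int|\mathcal FK(h\xi)-1|^2\,|\mathcal Fg_l(\xi)|^2\,d\xi=\frac{Bh^4}4+o(h^4).
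$$

*Variance.* Put $\mu_i=E[Y_iK_h(\cdot-t_i)]$. By independence, the integrated variance is
$$
\frac1{n_l^2}\sum_i\Bigl(\frac R{h^p}\,EY_i^2-\|\mu_i\|^2\Bigr).
$$
The $\mu_i$ are nonnegative, agree within each sample, and sum to $n_lK_h*g_l$. Thus $\|\mu_i\|\le(n_l/n_{k_i})\|g_l\|\le C$, and these terms contribute $O(1/n)=o(\varepsilon_n)$.

Finally, $\sum_iEY_i^2$ equals $n_l$ for $\hat f$. For $\tilde g_l$ it equals $n_l\tau_l$, by (9) with $\psi=\pi_l$. This proves (2). ∎

### A.3. Proof of Theorem 1

Let $\delta_i=\sqrt{\hat a_{il}}-\sqrt{a_{il}}$ and $\Delta=\sum_i\delta_i^2K_h(\cdot-t_i)$. Since $\hat a_{il}-a_{il}=2\sqrt{a_{il}}\,\delta_i+\delta_i^2$, the Cauchy–Schwarz inequality gives $|\hat g_l-\tilde g_l|\le2(\tilde g_l\Delta)^{1/2}+\Delta$ pointwise. Hence
$$
\|\hat g_l-\tilde g_l\|^2\le8\|\tilde g_l\|\,\|\Delta\|+2\|\Delta\|^2. \tag{10}
$$

Considering the cases $h\ge n^{-1/(p+4)}$ and $h<n^{-1/(p+4)}$ shows that $\varepsilon_n\ge n^{-4/(p+4)}$. Also, $\|\Delta\|\le\|K_h\|\,H/n_l$ by the triangle inequality. Lemma 1 therefore gives
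$$
E\|\Delta\|^2\le C\,\frac{\log^2n}{n}\cdot\frac1{nh^p}=o(\varepsilon_n^2).
$$
By Lemma 2, $E\|\tilde g_l\|^2=O(1)$. Taking expectations in (10) and applying Cauchy–Schwarz once more yields
$$
E\|\hat g_l-\tilde g_l\|^2=o(\varepsilon_n).
$$

Since $\operatorname{MISE}(\tilde g_l)=O(\varepsilon_n)$, the triangle inequality for the norm $(E\|\cdot\|^2)^{1/2}$ gives $\operatorname{MISE}(\hat g_l)=\operatorname{MISE}(\tilde g_l)+o(\varepsilon_n)$. This is (3), because $\tau_l/n_l=n^{-1}\int w_lg_l/D$.

For a common bandwidth, (2) and (3) give
$$
\frac{\operatorname{MISE}(\hat g_l)}{\operatorname{MISE}(\hat f)}
=\frac{4\tau_lR+Bn_lh^{p+4}}{4R+Bn_lh^{p+4}}+o(1),
$$
which proves (b). For (c), the function $h\mapsto\tau R/(n_lh^p)+Bh^4/4$ is minimized at $h^{p+4}=p\tau R/(n_lB)$, and its minimum is proportional to $\tau^{4/(p+4)}$. Taking $\tau=\tau_l$ and $\tau=1$ gives (4) and (5). ∎

**Remark 2.** The proof also applies when the proportions $\zeta_k=n_k/n$ merely converge to positive limits. The function $D$ then varies by bounded factors, and $\tau_l$ converges. The matrix $S$ is continuous in $\zeta$ and has constant rank, so its least positive eigenvalue stays away from zero. All constants are therefore uniform in $n$.

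### A.4. Proof of Proposition 1

Condition (C1) was used only to show that $EZ\le n^C$, so it suffices to prove this bound. For $\kappa\in\{1,\dots,m\}^n$ and $\mathbf x=(x_1,\dots,x_n)\in(\mathbb R^p)^n$, put
$$
F_\kappa(\mathbf x)=\sup_\theta\prod_iv_{\kappa_i}(x_i,\theta),\qquad
I_\kappa=\int F_\kappa(\mathbf x)\prod_i\bar g(x_i)\,d\mathbf x .
$$
By (1), $EZ=I_{(k_1,\dots,k_n)}\prod_k\zeta_k^{-n_k}$. The integral is the same for all $N=n!/\prod_kn_k!$ rearrangements of $(k_1,\dots,k_n)$. Moreover, $N\prod_k\zeta_k^{n_k}\ge(n+1)^{-m}$, since the left side is the largest of at most $(n+1)^m$ multinomial probabilities [Cover and Thomas (2006), Section 11.1]. Thus
$$
EZ\le(n+1)^m\sup_{\mathbf x}\sum_\kappa F_\kappa(\mathbf x).
$$
The last sum is a Shtarkov sum for logistic regression. Sharp bounds in the binary case are given by Chardon, Pathak and Zhivotovskiy (2026). A crude count is enough here.

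Fix $\mathbf x$, and divide $\mathbb R^{qd}$ into cells according to which of the inequalities
$$
s_j(x_i,\theta)/s_k(x_i,\theta)\le\nu/n,\qquad 1\le i,\nu\le n,\quad 1\le j,k\le m,
$$
hold. On taking logarithms, these become $J=m^2n^2$ affine inequalities in $\theta$. Any $J$ hyperplanes divide $\mathbb R^{qd}$ into at most $(J+1)^{qd}$ open regions [Matoušek (2002), Section 6.1]. The same bound holds for our cells: choose a point in each, and raise all thresholds slightly so that these points keep their patterns and avoid the hyperplanes.

Fix a cell $Q$, a point $\theta^*\in Q$ and an index $i$, and let $k^*$ maximize $s_k(x_i,\theta^*)$. Each ratio $y_j=s_j(x_i,\theta)/s_{k^*}(x_i,\theta)$ lies in $(0,1]$ at $\theta^*$, and so varies by at most $1/n$ on $Q$. Since $v_k=y_k/\sum_jy_j$ and $y_{k^*}=1$, each $v_k(x_i,\cdot)$ varies by at most $m/n$ on $Q$. Consequently,
$$
\sum_\kappa F_\kappa(\mathbf x)\le\sum_Q\prod_i\sum_k\sup_{\theta\in Q}v_k(x_i,\theta)
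\le(J+1)^{qd}\Bigl(1+\frac{m^2}n\Bigr)^n\le n^C. \qquad ∎
$$
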